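\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Risk}{\mathcal L}
\newcommand{\pihat}{\hat\pi}
\newcommand{\Blind}{\mathrm{Blind}}
\newcommand{\Aware}{\mathrm{Aware}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\leak}{\mathrm{leak}}
\newcommand{\gap}{\mathrm{gap}}

\title{Decision-Blind Learning with Noisy Contexts\\ Matches Decision-Focused Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main argument for decision-focused learning is that, under misspecification, a learner must consult the downstream problem in order to compete with the best model in a class. We show that worst-case guarantees for general-purpose methods cannot support this argument. A learner can add noise to the context, regress the costs on the noisy context, and plug in the result. Training never sees the feasible region, and the guarantee holds for all feasible regions at once. For \emph{every} context distribution, a method of this form matches \emph{every} decision-aware algorithm that makes subexponentially many solver calls. With $\varepsilon^{-2}$ times as many samples, its worst-case regret against the best Perturbation Gradient (PG) risk is at most $\sqrt5$ times as large, plus $O(\varepsilon)$. A second equivalence covers each fixed, fully known feasible region and the true decision loss, for Gaussian contexts and statistical query learners. For $p$ Gaussian features and PG step $h$, we determine the common sample complexity, $p^{\Theta(\log(1/\varepsilon)/(h\varepsilon))}$, and attain it by polynomial regression.
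\end{abstract}

\section{Introduction}

In contextual linear optimization, one observes a context $X\in\R^p$, chooses a decision $z$ from a feasible region $\Z\subseteq\R^d$, and pays $Y^\top z$ for a random cost vector $Y$. A predictor $f$ induces the plug-in policy and risk
\[
\pihat(f(X))\in\arg\min_{z\in\Z}f(X)^\top z,
\qquad
\Risk(f)\equiv\E\big[Y^\top\pihat(f(X))\big].
\]
Given $n$ i.i.d.\ copies of $(X,Y)$, the learner tries to compete with the best predictor in a class $\F$. The class is misspecified if it does not contain $f^*(X)\equiv\E[Y\mid X]$.

A \emph{decision-blind} learner trains without looking at $\Z$. A \emph{decision-aware} learner uses $\Z$, usually by calling a solver $\pihat$ inside the training loop. Least squares over a misspecified $\F$ can be far from best-in-class, and this is the central motivation for decision-aware learning \cite{EG,ELZZ}.

Gupta and Huang \cite{GH} gave a general-purpose decision-aware method for this setting. With $V(t)\equiv\min_{z\in\Z}t^\top z$, their backward PG loss and its risk are
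\[
\ell_h(t,y)\equiv\frac{V(t)-V(t-hy)}{h},
\qquad
\Risk_h(f)\equiv\E\,\ell_h(f(X),Y).
\]
The loss needs only a black-box solver. It satisfies $\Risk\le\Risk_h$, and under a density condition the difference is $O(h)$. For bounded linear classes, its empirical minimizer approaches $\inf_\F\Risk_h$ with polynomially many samples, for every $\Z$. However, the loss is non-convex and the guarantee concerns a global minimizer. This leaves a basic question open. \emph{Once exhaustive search is ruled out, how much does a learner gain from access to the decision problem?}

We prove that the worst-case gain is at most a constant factor in regret and a factor $\varepsilon^{-2}$ in sample size, up to an additive $O(\varepsilon)$. Let $\Blind(n)$ be the minimax regret, against $\inf_\F\Risk_h$, of learners that never see $\Z$ in training. Let $\Aware(n,d)$ be the minimax regret of learners that may call the solver $e^{d/50}$ times and are otherwise unrestricted. For every context distribution, once $d\ge\tilde O(p/\varepsilon^2)$,
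\[
\Aware(n,d)\le\Blind(n)
\qquad\text{and}\qquad
\Blind\big(\lceil n/\varepsilon^2\rceil\big)\le\sqrt5\,\Aware(n,d)+O(\varepsilon).
\]
The first inequality is immediate. The second is our main result, and it uses no complexity-theoretic assumption.

The blind method replaces $X$ by a noisy version $X'$, both in training and at decision time. The function $f^*$ may be too complex to learn, but $\E[Y\mid X']$ is much simpler. Plugging in $\E[Y\mid X']$ is optimal for every $\Z$ among policies that see only $X'$. Such a policy can imitate any $f\in\F$, and the slack in the PG loss pays for the imitation error.

These results have limits. They are worst-case over the law of $Y$ given $X$, so awareness can still help on restricted families of instances. Our predictors are randomized and need not belong to $\F$. The optimal noise depends on the context distribution, and we do not claim that it can always be computed efficiently. Section~\ref{sec:rates} gives explicit algorithms for three standard families of distributions.

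\subsection{Contributions}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We introduce noisy-context regression, a family of decision-blind methods. One trained predictor competes with the global PG minimum for all feasible regions simultaneously (Lemmas~\ref{lem:basic} and~\ref{lem:upper}).
\item We prove that for every context distribution this family matches all black-box decision-aware learners (Theorem~\ref{thm:main}). The key step is an exact duality between good noise distributions and hard instances (Lemma~\ref{lem:dual}).
\item For Gaussian contexts we prove an equivalence for each individual $\Z$, with the true risk as the benchmark. A polynomial statistical query guarantee for $\Z$ implies a polynomial-time blind guarantee, with a factor $O(\sqrt d)$ in the error (Theorem~\ref{thm:sq}).
\item We determine the tradeoff between $h$ and complexity, a question raised in \cite{GH}, for Gaussian contexts and up to a constant in the exponent (Theorem~\ref{thm:gauss}). For fixed $h$ and $\varepsilon$ we also obtain polynomial time under unknown product and strongly log-concave distributions (Theorem~\ref{thm:more}).
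\end{itemize}

\subsection{Related Work}

Earlier comparisons of the two approaches study particular estimators over a common model class. Estimate-then-optimize has the advantage when the model is well specified \cite{HKM,ELZZ}, and integrated learning has it when the model is misspecified \cite{ELZZ}. We compare the best blind algorithm with the best aware algorithm. Nonparametric blind methods are known to be consistent \cite{BK}, but consistency does not give such a finite-sample comparison. The surrogate of \cite{BZAO} also targets misspecification, and \cite{WL} trains without solver calls. Both use the feasible region in training. The PG loss is closely related to direct loss minimization and the structured ramp loss \cite{MHK,MK}, and the variational formula in Lemma~\ref{lem:basic} is familiar from that literature.

The goal of one predictor that serves many decision problems is called omniprediction \cite{GKRSW}. For vector-valued outcomes, polynomial guarantees typically bound the number of actions or fix a family of downstream problems \cite{Zhao,NRRX}. Our predictor serves all compact subsets of the unit ball, and its optimal sample size does not depend on $d$.

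Noise operators and low-degree regression are standard in agnostic learning \cite{KOS,KKMS,BOW}, and \cite{CKKMS} studies benchmarks defined by perturbing the context. For a single halfspace under the Gaussian distribution, the complexity $p^{\tilde\Theta(1/\varepsilon^2)}$ is known in the statistical query model \cite{DKPZ,PSW}. Theorem~\ref{thm:sq} builds on two ideas of \cite{DKPZ}: hiding a moment-matching function in a random subspace, and deducing noise stability from low-degree approximation. Hiding a direction from an oracle is classical \cite{NY}, and encoding a table in a convex function appears in \cite{Feldman,MS}. Our duality is similar in spirit to that between fast-mixing chains and spread-out embeddings \cite{SBXD}. To our knowledge, neither our duality nor Theorem~\ref{thm:main} has appeared before.

\subsection{Notation and Preliminaries}

The norm $\|\cdot\|$ is Euclidean. The symbols $c$, $C$, $\lesssim$ and $O(\cdot)$ denote or hide universal constants unless stated otherwise. We write $\mu$ for the law of $X$.

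\begin{assumption}[Boundedness]
The region $\Z$ is a nonempty compact subset of the unit ball, and $\|Y\|\le1$ almost surely. The solver $\pihat$ is any measurable selection of a minimizer and is part of the specification of $\Z$.
\end{assumption}

A class $\F$ contains predictors of every output dimension, and an instance in $\R^d$ uses those of dimension $d$. Our main example is the affine class
\[
\F_\beta\equiv\{x\mapsto Wx+b:\ \|W\|_F\le1,\ \|b\|\le\beta\}.
\]
Other bounds on $\|W\|_F$ amount to rescaling $h$ and $\beta$. We call $\F$ \emph{stackable} if $(\sqrt\theta f,\sqrt{1-\theta}\,g)\in\F$ for all $f,g\in\F$ and $\theta\in[0,1]$. The class $\F_\beta$ is stackable. So are the $1$-Lipschitz maps, and the ReLU networks of a fixed depth and any width whose weight matrices have operator norm at most $1$.

\begin{definition}[Minimax Regrets]
Fix $\mu$, $\F$ and $h>0$, all known to the learner. The \emph{regret} of a policy is its expected cost minus $\inf_{f\in\F}\Risk_h(f)$.
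\begin{enumerate}[label=\roman*),leftmargin=*,itemsep=0pt]
\item A \emph{blind learner} maps $n$ samples to a randomized predictor, whose plug-in policy is then used. We set
\[
\Blind(n)\equiv\inf_{\text{learners}}\ \sup_{d,\ \text{laws of }Y\mid X}\ \E_{\text{sample}}\Big[\sup_{\Z}\ \text{regret}\Big].
\]
\item A \emph{black-box learner} in dimension $d$ receives $n$ samples and a new context, makes at most $e^{d/50}$ adaptive calls to $\pihat$, and returns a decision of norm at most $1$. It may be randomized and may perform unlimited computation. We set
\[
\Aware(n,d)\equiv\inf_{\text{learners}}\ \sup_{\Z\subseteq\R^d,\ \text{laws of }Y\mid X}\ \E_{\text{sample}}[\text{regret}].
\]
\end{enumerate}
\end{definition}

We do not require black-box learners to return feasible decisions, which only strengthens our lower bounds. Plug-in decisions are always feasible.

\section{A New Family of Decision-Blind Methods}

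A \emph{channel} is a rule for drawing a signal $X'$ from $X$ using fresh randomness. \emph{Noisy-context regression} (NCR) with a given channel has two steps:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Training: estimate $m(X')\equiv\E[Y\mid X']$ by some $\hat m$.
\item Decision: given a new context $X$, draw $X'$ and choose $\pihat(\hat m(X'))$.
\end{itemize}
The identity channel gives ordinary estimate-then-optimize. Other examples are adding Gaussian noise and erasing coordinates at random. Unlike data augmentation, NCR keeps the noise at decision time. This makes the target $m$ an exact conditional mean of the cost that will be paid.

\subsection{Properties of Noisy-Context Regression}

\begin{lemma}[Basic Properties]\label{lem:basic}
Fix $\Z$, $\hat m$ and $f$. Let $\zeta\in\Z$ be any decision computed from $X'$ and fresh randomness. Then:
\begin{enumerate}[label=\alph*),leftmargin=*,itemsep=0pt]
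\item $\ell_h(t,y)=\max_{z\in\Z}\{y^\top z-(t^\top z-V(t))/h\}$. Also $|\ell_h|\le1$, and $\ell_h$ is $(2/h)$-Lipschitz in $t$.
\item $\E[Y^\top\pihat(\hat m(X'))]\le\E[Y^\top\zeta]+2\,\E\|\hat m(X')-m(X')\|$.
\item $\E[Y^\top\zeta]\le\Risk_h(f)+h^{-1}\E[f(X)^\top\zeta-V(f(X))]$.
\end{enumerate}
\end{lemma}

The error term in (b) does not involve $\Z$. In (c), the decision $\zeta$ need not be close to $\pihat(f(X))$. It only has to be nearly optimal for the predicted cost $f(X)$. This is why we need no stability assumption on the solver.

\begin{lemma}[Gaussian Channel]\label{lem:hermite}
Let $X\sim\mathcal N(0,I_p)$ and $X'=\rho X+\sqrt{1-\rho^2}\,\xi$, where $\rho\in(0,1)$ and $\xi\sim\mathcal N(0,I_p)$ is independent of $(X,Y)$. With $H_\alpha$ the orthonormal Hermite polynomials, let
\[
\hat m(x')=\sum_{|\alpha|\le k}\rho^{|\alpha|}H_\alpha(x')\cdot\frac1n\sum_{i=1}^nH_\alpha(X_i)Y_i .
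\]
Then $\E\|\hat m(X')-m(X')\|^2\le\rho^{2k}+(p+1)^k/n$, where the expectation includes the sample.
\end{lemma}

\section{Performance Guarantees}

\textbf{Key Intuition.}
A good channel must preserve enough about $X$ to imitate the policies of $\F$. It must also destroy every pattern in the costs that cannot be learned from the sample. We will see that these patterns are the vector-valued functions $G(X)$ whose second moment is spread thinly over many directions.

Both requirements are convex in the channel. If no channel meets them, the minimax theorem supplies one policy and one pattern that defeat all channels. The resulting expression has exactly the form of the PG loss in Lemma~\ref{lem:basic}a. It describes a feasible region on which a member of $\F$ profits from a pattern that nobody can learn. We then conceal this region from the solver. Thus an obstacle to NCR is an obstacle to every black-box learner.

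\subsection{The Optimal Channel}

In this subsection $\mu$ has finite support $\X$, and a channel is a Markov matrix $K$ from $\X$ to $\X$.

\begin{definition}[Distortion and Leakage]
A map $G$ into the unit ball of a Euclidean space is \emph{$N$-spread} if $\E[G(X)G(X)^\top]\preceq I/N$. A pair $(f,z)$ is \emph{consistent} if $f\in\F$, $z$ maps $\X$ into the unit ball, and $f(x)^\top z(x)\le f(x)^\top z(x')$ for all $x,x'\in\X$. Define
\begin{align*}
\dist(K)&\equiv\sup_{(f,z)\text{ consistent}}h^{-1}\E\big[f(X)^\top(z(X')-z(X))\big],\\
\leak_N(K)&\equiv\sup_{G\ N\text{-spread}}\E\big\|\E[G(X)\mid X']\big\|,\\
\kappa_N&\equiv\min_K\ \{\dist(K)+2\,\leak_N(K)\}.
\end{align*}
\end{definition}

The minimum exists by lower semicontinuity. The identity channel shows that it is at most $2$.

\begin{lemma}[Regret of the Optimal Channel]\label{lem:upper}
We have $\Blind(N)\le\kappa_N$. The bound is achieved by NCR with an estimator that is linear in the observed costs.
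\end{lemma}

\begin{lemma}[Duality]\label{lem:dual}
If $\F$ is stackable, then
\[
\kappa_N=\sup\ \E\min_{x'\in\X}\Big\{2\,G(X)^\top G'(x')+h^{-1}f(X)^\top\big(z(x')-z(X)\big)\Big\}.
\]
The supremum is over $N$-spread maps $G$, maps $G'$ into the unit ball, and consistent pairs $(f,z)$.
\end{lemma}

\subsection{Lower Bounds for Black-Box Learners}

The next lemma turns a dual solution into a hard instance. Here $\mu$ is arbitrary.

\begin{lemma}[Hard Instances]\label{lem:hide}
Let $0<\varepsilon\le1/4$ and $R>0$. Suppose we are given
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item a finite set $\mathcal A$, vectors $G_a,G'_a$ and $z_a\in\R^r$ of norm at most $1$, and numbers $|c_a|\le2R$, for $a\in\mathcal A$;
\item a map $x\mapsto a(x)\in\mathcal A$ such that $x\mapsto G_{a(x)}$ is $N$-spread;
\item a map $g$ into $\R^r$ such that $\Prob(\|g(X)\|>R)\le\varepsilon$, and $(g,b)\in\F$ for every constant vector $b$ with $\|b\|\le8(R+h)/\varepsilon$.
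\end{itemize}
Put $\sigma_a(x)=c_a+z_a^\top g(x)$ and $\gap_a(x)=\sigma_a(x)-\min_{a'}\sigma_{a'}(x)$, and let
\begin{equation}\label{eq:value}
v\equiv\E\min_{a\in\mathcal A}\big\{2\,G_{a(X)}^\top G'_a+\gap_a(X)/h\big\}.
\end{equation}
If $n\le\varepsilon^2N$ and $d\ge C\big(r+\varepsilon^{-2}\log(|\mathcal A|/\varepsilon)\big)$, then $\Aware(n,d)\ge v/\sqrt5-C\varepsilon$.
\end{lemma}

\subsection{Equivalence for Every Context Distribution}

\begin{theorem}[Blind Learning Matches Black-Box Learning]\label{thm:main}
Let $h>0$, $0<\varepsilon\le1/4$ and $n\ge1$. The inequality
\[
\Blind\big(\lceil n/\varepsilon^2\rceil\big)\ \le\ \sqrt5\,\Aware(n,d)+C\varepsilon
\]
holds, and is achieved by NCR, in each of the following settings.
\begin{enumerate}[label=\roman*),leftmargin=*,itemsep=0pt]
\item The law $\mu$ is any distribution on $\R^p$, and $\F=\F_\beta$. For some $R>0$ with $\Prob(\|X\|>R)\le\varepsilon$,
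\[
\beta\ge\frac{8(R+h)}{\varepsilon}
\qquad\text{and}\qquad
d\ge\frac{Cp}{\varepsilon^2}\log\frac{1+R/h}{\varepsilon}.
\]
\item The law $\mu$ has finite support, $\F$ is any stackable class that is closed under appending constant coordinates, and $d$ is sufficiently large.
\end{enumerate}
\end{theorem}

In part (i), neither $d$ nor $\beta$ depends on $n$. So the theorem applies when $n$ is far larger than the number of parameters of $\F_\beta$, which is the regime where exact PG minimization has negligible regret.

\subsection{Equivalence for Every Feasible Region}

Theorem~\ref{thm:main} takes the worst case over $\Z$. One might hope to do much better on a particular, fully known region, such as the paths of a given graph. The next result limits this hope for Gaussian contexts. It concerns the true risk $\Risk$ and assumes no norm bound, margin or density condition.

A \emph{statistical query} (SQ) learner with tolerance $\tau$ submits functions $q(x,y)\in[-1,1]$ and receives $\E\,q(X,Y)$ up to an adversarial error $\tau$. It then outputs a policy with values in the convex hull of $\Z$. The model covers descent along approximate population gradients of any surrogate with bounded gradients.

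\begin{theorem}[Blind Learning Matches SQ Learning]\label{thm:sq}
Fix $\Z\subseteq\R^d$, a class $\mathcal G$ of measurable maps $\R^r\to\R^d$, an integer $k\ge1$ and $0<\varepsilon\le1/4$. Let $X\sim\mathcal N(0,I_p)$ and
\[
\F^{(p)}=\{x\mapsto g(Ux):\ g\in\mathcal G,\ U\in\R^{r\times p},\ UU^\top=I_r\}.
\]
Suppose that for infinitely many $p$, some SQ learner with $p^k$ queries of tolerance $p^{-k}$ has expected cost at most $\inf_{\F^{(p)}}\Risk+\varepsilon$ for every law of $Y\mid X$. Then for every $p\ge r$ and every law of $Y\mid X$, NCR with the Gaussian channel has expected cost at most
\[
\inf_{f\in\F^{(p)}}\Risk(f)+C\sqrt d\,\varepsilon .
\]
It uses $(p+1)^{O(k^2\varepsilon^{-1}\log(1/\varepsilon))}$ samples, runs in time polynomial in this number and $d$, and depends on neither $\Z$ nor $\mathcal G$.
\end{theorem}

The class of all affine predictors has this form with $r=d$. So does any neural architecture whose first layer is unconstrained and has width $r$.

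\section{Explicit Rates}\label{sec:rates}

\subsection{Gaussian Contexts}

\begin{theorem}[Sharp Sample Complexity]\label{thm:gauss}
Let $X\sim\mathcal N(0,I_p)$, $\F=\F_\beta$, $0<h\le1$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small universal constant. Put $k_*=\log(1/\varepsilon)/(h\varepsilon)$.
\begin{enumerate}[label=\roman*),leftmargin=*,itemsep=0pt]
\item If $n\ge(p+1)^{Ck_*}$, then $\Blind(n)\le\varepsilon$ for every $\beta$, using the estimator of Lemma~\ref{lem:hermite}.
\item Suppose $p\ge(h\varepsilon)^{-4}$, $\beta\ge24\sqrt p/\varepsilon$ and $d\ge Cp\,\varepsilon^{-2}\log p$. If $n\le p^{ck_*}$, then $\Aware(n,d)>\varepsilon$.
\end{enumerate}
\end{theorem}

Part (i) also yields best-in-class \emph{true} risk. Suppose a best-in-class $f$ satisfies the condition of \cite{GH} that the conditional log density of $f(X)$ given $Y$ is $L$-Lipschitz, with $L\ge1$. Their expected approximation error lemma gives $\Risk_h(f)\le\Risk(f)+(e-1)Lh$ for $h<1/L$. With $h=\varepsilon/L$, NCR therefore has expected cost at most $\Risk(f)+e\varepsilon$, in time $d\,(p+1)^{O(L\varepsilon^{-2}\log(1/\varepsilon))}$ and with one solver call per decision.

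Part (ii) shows that the PG loss cannot in general be minimized through a solver. Take $h=1$, a small constant $\varepsilon$, $d=\Theta(p\log p)$, $\beta=\Theta(\sqrt p)$ and $n=p^3$. The vector contraction argument of \cite{GH} bounds the expected uniform deviation of the empirical PG risk by $O(\sqrt{d(p+\beta^2)/n})=o(1)$. An $\varepsilon/2$-approximate empirical minimizer would thus have regret below $\varepsilon$. So finding one takes $e^{\Omega(d)}$ solver calls in the worst case.

\subsection{Unknown Product and Strongly Log-Concave Contexts}

A distribution is $\gamma$-strongly log-concave if its density is $e^{-\gamma\|x\|^2/2}$ times a log-concave function.

\begin{theorem}[Least Squares on Noisy Contexts]\label{thm:more}
Let $0<h\le1$, $0<\varepsilon\le1/4$ and $\F=\F_\beta$ for any $\beta$. In each case below, NCR with truncated least squares satisfies $\E\sup_\Z\mathrm{regret}\le\varepsilon$, without further knowledge of $\mu$.
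\begin{enumerate}[label=\roman*),leftmargin=*,itemsep=0pt]
\item The coordinates of $X$ are independent, have variance at most $1$, and each take values in a known set of size $q$. The channel erases coordinates at random. Time and sample size are $\mathrm{poly}(d)\,(pq+1)^{O(\log(1/\varepsilon)/(h\varepsilon))}$.
\item The law of $X$ is $1$-strongly log-concave. The channel adds Gaussian noise. Time and sample size are $\mathrm{poly}(d)\,(p+1)^{O(1/(h^2\varepsilon^4))}$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Misspecification alone does not force a learner to look at the decision problem. For every context distribution, regression on a suitably noisy context matches the worst-case guarantee of any method that uses a solver as a black box subexponentially often. Exact PG minimization can do far better, but only with exponentially many solver calls. A provable advantage for efficient decision-aware learning must therefore use more: the structure of a particular feasible region, a restriction on the costs, or a requirement that the output belong to $\F$.

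Two questions remain. The first is whether Theorem~\ref{thm:main} has a version that also preserves running time and does not use knowledge of $\mu$. The second is whether the factor $\sqrt d$ in Theorem~\ref{thm:sq} is needed. If it is, it would identify explicit problems on which efficient learners benefit from awareness.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{BZAO} O. Bennouna, J. Zhang, S. Amin, A. Ozdaglar. Addressing misspecification in contextual optimization. arXiv:2409.10479, 2024.
\bibitem{BK} D. Bertsimas, N. Kallus. From predictive to prescriptive analytics. \emph{Management Science}, 2020.
\bibitem{BOW} E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning}, 2010.
\bibitem{CKKMS} G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. \emph{COLT}, 2024.
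\bibitem{DKPZ} I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. \emph{COLT}, 2021.
\bibitem{EG} A. Elmachtoub, P. Grigas. Smart ``predict, then optimize''. \emph{Management Science}, 2022.
\bibitem{ELZZ} A. Elmachtoub, H. Lam, H. Zhang, Y. Zhao. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: a stochastic dominance perspective. Preprint, 2023.
\bibitem{Feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem{Jackson} Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755. Result announced by P. Bizeul and B. Klartag.
\bibitem{GKRSW} P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. \emph{ITCS}, 2022.
\bibitem{GH} V. Gupta, M. Huang. Decision-focused learning with directional gradients. \emph{NeurIPS}, 2024. arXiv:2402.03256.
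\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{HKM} Y. Hu, N. Kallus, X. Mao. Fast rates for contextual linear optimization. \emph{Management Science}, 2022.
\bibitem{KKMS} A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem{KOS} A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{MS} R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. \emph{NeurIPS}, 2023.
\bibitem{MHK} D. McAllester, T. Hazan, J. Keshet. Direct loss minimization for structured prediction. \emph{NeurIPS}, 2010.
\bibitem{MK} D. McAllester, J. Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. \emph{NeurIPS}, 2011.
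\bibitem{NY} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NRRX} G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. Preprint, 2023.
\bibitem{PSW} L. Pesenti, L. Slot, M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.
\bibitem{SBXD} J. Sun, S. Boyd, L. Xiao, P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. \emph{SIAM Review}, 2006.
\bibitem{WL} B. Wan, M. Liu. A solver-free training method for predict-then-optimize. arXiv:2606.19587, 2026.
\bibitem{Zhao} S. Zhao, M. Kim, R. Sahoo, T. Ma, S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

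\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
The formula in (a) follows from $-V(t-hy)=\max_{z\in\Z}(hy-t)^\top z$. The two bounds hold because $V$ is $1$-Lipschitz. Substituting $z=\zeta$ in (a) and taking expectations gives (c).

For (b), conditioning on $X'$ shows that the difference of the two costs is $\E[m^\top(\pihat(\hat m)-\zeta)]$. Optimality of $\pihat(\hat m)$ gives $\hat m^\top(\pihat(\hat m)-\zeta)\le0$. So the difference is at most
\[
\E[(m-\hat m)^\top(\pihat(\hat m)-\zeta)]\le2\,\E\|m-\hat m\|.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hermite}}
\begin{proof}
Let $b_\alpha=\E[H_\alpha(X)Y]$. Then $\sum_\alpha\|b_\alpha\|^2\le1$, and Mehler's formula gives $m=\sum_\alpha\rho^{|\alpha|}b_\alpha H_\alpha$. The terms with $|\alpha|>k$ contribute at most $\rho^{2k}$ to the squared error. There are at most $(p+1)^k$ other coefficients. Each is estimated without bias and with total variance at most $\E[H_\alpha(X)^2\|Y\|^2]/n\le1/n$.
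\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}
\begin{proof}
Fix a channel $K$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. Let $k_{x'}=K(\cdot,x')$ and $\nu(x')=\Prob(X'=x')$. For an operator $T$ on $L^2(\mu)$ and $\nu(x')>0$, define
\[
\hat m_T(x')=\frac1{N\nu(x')}\sum_{i=1}^N(Tk_{x'})(X_i)\,Y_i .
\]
We will find one $T$ whose expected $L^1$ error is at most $\leak_N(K)$ for every $d$ and every law of $Y\mid X$.

Let $\mathcal P$ be the compact convex set of positive semidefinite kernels $A$ on $\X$ with $A(x,x)\le1$ for all $x$. Each kernel acts on $L^2(\mu)$ by $(A\phi)(x)=\E[A(x,X)\phi(X)]$. If $A$ is the Gram kernel of a map $G$, then $\langle\phi,A\phi\rangle=\|\E[\phi(X)G(X)]\|^2$. Moreover, $A$ and $\E[GG^\top]$ have the same nonzero eigenvalues.

Let $A\in\mathcal P$ be the Gram kernel of $f^*$. Since $\nu(x')m(x')=\E[k_{x'}(X)f^*(X)]$, the estimator $\nu(x')\hat m_T(x')$ has squared bias $\langle(I-T)k_{x'},A(I-T)k_{x'}\rangle$. Its total variance is at most $\|Tk_{x'}\|_\mu^2/N$. Hence
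\[
\E\|\hat m_T(X')-m(X')\|\le\Psi(T,A)\equiv\sum_{x'}\sqrt{\langle(I-T)k_{x'},A(I-T)k_{x'}\rangle+\|Tk_{x'}\|_\mu^2/N}.
\]
The function $\Psi$ is continuous and concave in $A$. It is convex in $T$, because each summand is the norm of an affine function of $T$. With $T$ ranging over contractions, the minimax theorem gives $\min_T\max_{A\in\mathcal P}\Psi=\max_{A\in\mathcal P}\min_T\Psi$.

Now fix $A\in\mathcal P$, and let $T$ be the orthogonal projection onto its eigenspaces with eigenvalue above $1/N$. Then $\Psi(T,A)=\sum_{x'}\langle k_{x'},A_Nk_{x'}\rangle^{1/2}$, where $A_N$ is obtained from $A$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,1/N)$. Since $0\preceq A_N\preceq A$, we have $A_N(x,x)\le1$. Also $A_N\preceq I/N$. So $A_N$ is the Gram kernel of an $N$-spread map $G$, and
\[
\Psi(T,A)=\sum_{x'}\big\|\E[k_{x'}(X)G(X)]\big\|=\E\big\|\E[G(X)\mid X']\big\|\le\leak_N(K).
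\]
This proves that the required $T$ exists.

Finally, fix $\Z$ and $f\in\F$. The pair $(f,\pihat\circ f)$ is consistent. Lemma~\ref{lem:basic} with $\zeta=\pihat(f(X'))$ shows that, given the sample, NCR has cost at most
\[
\Risk_h(f)+\dist(K)+2\,\E_{X'}\|\hat m_T(X')-m(X')\|.
\]
The last two terms depend on neither $\Z$ nor $f$. Take the infimum over $f$, then the supremum of the regret over $\Z$, then the expectation over the sample. Choosing the best $K$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}
\begin{proof}
Let $\mathcal M$ be the set of matrices
\[
M(x,x')=2\,G(x)^\top G'(x')+h^{-1}f(x)^\top(z(x')-z(x))
\]
arising from the tuples $(G,G',f,z)$ in the statement.

This set is convex. Given two tuples and $\theta\in[0,1]$, stack each of the four maps with weights $\sqrt\theta$ and $\sqrt{1-\theta}$. Every inner product becomes the corresponding convex combination, so the norm bounds and the consistency inequalities are preserved. The stacked predictor lies in $\F$ by assumption. The Gram kernel of the stacked $G$ is a convex combination of two operators bounded by $I/N$, so the stacked $G$ is $N$-spread.

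For a fixed channel, $\sup_{G'}\E[G(X)^\top G'(X')]=\E\|\E[G(X)\mid X']\|$. Therefore
\[
\kappa_N=\min_K\sup_{M\in\mathcal M}\sum_{x,x'}\mu(x)K(x,x')M(x,x').
\]
The objective is bilinear and the channels form a compact convex set, so Sion's theorem lets us exchange the minimum and the supremum. For a fixed $M$, the best channel sends each $x$ to a minimizer of $M(x,\cdot)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}
\begin{proof}
The minimum in \eqref{eq:value} lies in $[-2,2]$, since all gaps are nonnegative and one of them is zero. Put $s=(1-2\varepsilon)/\sqrt5$ and $\lambda=8(R+h)/\varepsilon$.

\emph{The random instance.}
Write $\R^d=\R^r\times\R^{d_2}\times\R^{d_3}$, with $d_2=\lceil C\varepsilon^{-2}\log(|\mathcal A|/\varepsilon)\rceil$ and $d_3\ge d/2$. Let $\Pi$ have $d_2$ rows and independent $\mathcal N(0,1/d_2)$ entries. Call $\Pi$ \emph{good} if it preserves all inner products and squared norms of the vectors $G_a,G'_a$ to within $\varepsilon$. By the Johnson--Lindenstrauss lemma, this has probability at least $1-\varepsilon^2$. Let $\bar\Pi=\Pi/\sqrt{1+\varepsilon}$. When $\Pi$ is good, $\bar\Pi$ maps these vectors into the unit ball and preserves their inner products to within $2\varepsilon$.

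Let $u$ be an independent uniform unit vector in $\R^{d_3}$. Put $\eta_a=\varepsilon-sc_a/\lambda$, which lies in $[3\varepsilon/4,5\varepsilon/4]$. With $B$ denoting the unit ball in each block, define
\begin{gather*}
\Z_0=sB\times2sB\times\tfrac\varepsilon2B,
\qquad
\zeta_a=(sz_a,\ 2s\bar\Pi G'_a,\ \eta_au),\\
\Z=\mathrm{conv}\big(\Z_0\cup\{\zeta_a:a\in\mathcal A\}\big),
\qquad
Y=(0,\ -\bar\Pi G_{a(X)},\ 0).
\end{gather*}
For good $\Pi$ this is a valid instance, because $5s^2+(5\varepsilon/4)^2\le1$. Fix a solver $\pihat_0$ for $\Z_0$. The solver for $\Z$ returns $\pihat_0(t)$ whenever that point is optimal over $\Z$, and an optimal $\zeta_a$ otherwise.

\emph{The class contains a good predictor.}
Let $\Pi$ be good and let $f=(g,0,-\lambda u)\in\F$. Then $f(x)^\top\zeta_a=s\sigma_a(x)-\lambda\varepsilon$. If $\|g(x)\|\le R$, this is at most $3sR-\lambda\varepsilon$, while $f(x)^\top z\ge-sR-\lambda\varepsilon/2$ for all $z\in\Z_0$. So every point of $\Z_0$ is suboptimal by at least $\lambda\varepsilon/2-4sR\ge2h$. Such points have value at most $-1$ in Lemma~\ref{lem:basic}a and can be dropped from the maximum. Hence, when $\|g(X)\|\le R$,
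\[
\ell_h(f(X),Y)=-s\min_a\big\{2(\bar\Pi G_{a(X)})^\top\bar\Pi G'_a+\gap_a(X)/h\big\}.
\]
The other contexts have probability at most $\varepsilon$, and $|\ell_h|\le1$. It follows that
\begin{equation}\label{eq:comparator}
\Risk_h(f)\le-v/\sqrt5+C\varepsilon .
\end{equation}

\emph{The solver reveals nothing.}
Fix a black-box learner. Its \emph{simulated run} is the run in which all calls are answered by $\pihat_0$. If a training label has norm above $1$, let this run output $0$. The simulated run is independent of $u$.

For good $\Pi$, the first two blocks of $\zeta_a$ lie in $sB\times2sB$. So $\zeta_a$ can strictly beat $\pihat_0(t)$ on a query $t=(t_1,t_2,t_3)$ only if $-\eta_at_3^\top u>\varepsilon\|t_3\|/2$. This forces $-t_3^\top u>\frac25\|t_3\|$. By the spherical cap bound, that event has probability at most $e^{-2d_3/25}\le e^{-d/25}$ for each simulated query. By a union bound, for each good $\Pi$ the real and simulated runs agree except with probability $e^{-d/50}\le\varepsilon$.

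\emph{The samples reveal little.}
Let $P$ be the orthogonal projection onto the span of $G_{a(X_1)},\dots,G_{a(X_n)}$. Given the contexts, the labels depend only on $\Pi P$, and $\Pi(I-P)$ is centered and independent of $\Pi P$. So the decision $\hat z$ of the simulated run at a fresh context $X$ satisfies
\[
-\E[Y^\top\hat z]\le\E\|\Pi PG_{a(X)}\|\le\big(\E\|PG_{a(X)}\|^2\big)^{1/2}\le\sqrt{n/N}\le\varepsilon .
\]
The third inequality holds because $P$ has rank at most $n$ and $G_{a(X)}$ is $N$-spread.

Since $\E\|Y\|^2\le1$, the event that $\Pi$ is not good contributes at most $\varepsilon$ in absolute value to this expectation, by Cauchy--Schwarz. Together with the previous step, this shows that the real run has expected cost at least $-C\varepsilon$ given that $\Pi$ is good. Some good $\Pi$ and some $u$ therefore give cost at least $-C\varepsilon$. Comparing with \eqref{eq:comparator} proves the lemma.
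\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $N=\lceil n/\varepsilon^2\rceil$.

We begin with (ii). Choose a tuple $(G,G',f,z)$ in Lemma~\ref{lem:dual} with value at least $\kappa_N-\varepsilon$. Apply Lemma~\ref{lem:hide} with $\mathcal A=\X$, $a(x)=x$, $g=f$, $c_a=0$ and $R=1+\max_x\|f(x)\|$. Consistency gives $\gap_a(x)=f(x)^\top(z(a)-z(x))$, so $v\ge\kappa_N-\varepsilon$. Thus $\kappa_N\le\sqrt5\,\Aware(n,d)+C\varepsilon$ for all large $d$, and Lemma~\ref{lem:upper} gives the claim.

For (i), take an $h\varepsilon$-net of the ball of radius $R$, contained in that ball and of size at most $(1+2R/(h\varepsilon))^p$. Let $a(x)$ be a nearest net point. Let $\mathcal A$ be the support of $\bar X=a(X)$, and let $\kappa_N$ refer to the law of $\bar X$.

\emph{Upper bound.}
Every $f\in\F_\beta$ is $1$-Lipschitz. By Lemma~\ref{lem:basic}a, replacing $X$ with $\bar X$ changes $\Risk_h(f)$ by at most $2\varepsilon+2\,\Prob(\|X\|>R)\le4\varepsilon$. Lemma~\ref{lem:upper} applied to $(\bar X,Y)$ gives $\Blind(N)\le\kappa_N+4\varepsilon$. The method is NCR with the channel $X\to\bar X\to X'$.

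\emph{Lower bound.}
Choose a tuple in Lemma~\ref{lem:dual} with value at least $\kappa_N-\varepsilon$, and write $f(x)=Wx+b$. For $a,a'\in\mathcal A$, consistency at $a$ gives
\[
b^\top(z(a)-z(a'))\le(Wa)^\top(z(a')-z(a))\le2R .
\]
Fix $a_0\in\mathcal A$ and let $c_a=b^\top(z(a)-z(a_0))$. Then $|c_a|\le2R$.

Let $z_a$ be the projection of $z(a)$ onto the range of $W$. Identify this range isometrically with a subspace of $\R^p$, and set $g(x)=Wx$. The hypotheses of Lemma~\ref{lem:hide} hold with $r=p$, by our conditions on $\beta$ and $d$. For $x\in\mathcal A$ we have $\gap_a(x)=f(x)^\top(z(a)-z(x))$. Each $\gap_a$ is $2$-Lipschitz, and the minimum in \eqref{eq:value} lies in $[-2,2]$. So passing from $\bar X$ to $X$ changes the expectation by at most $2\varepsilon+4\varepsilon$, and $v\ge\kappa_N-7\varepsilon$. Lemma~\ref{lem:hide} now gives $\kappa_N\le\sqrt5\,\Aware(n,d)+C\varepsilon$.
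\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}
\begin{proof}
Fix $g\in\mathcal G$. Let $\pi=\pihat\circ g$, a function on Gaussian space $\R^r$, and let $D=6k$. Write $T_\rho$ for the Gaussian noise operator, and $\|\cdot\|_1$ for the expected Euclidean norm. We will show that $\pi$ is stable under noise.

\emph{Step 1: $\pi$ has little correlation with high-degree functions.}
Fix a unit vector $w\in\R^d$. Let $\phi:\R^r\to[-1,1]$ be orthogonal to all polynomials of degree at most $D$. We claim that
\begin{equation}\label{eq:corr}
\E[\phi\cdot w^\top\pi]\ge-\varepsilon .
\end{equation}
In this step $p\to\infty$, and implied constants may depend on $r$ and $k$.

Draw $U$ uniformly among matrices with orthonormal rows, and put $\phi_U(x)=\phi(Ux)$. Let $Y\in\{\pm w\}$ have conditional mean $\phi_U(X)w$. For an independent copy $U'$, Mehler's formula in the singular bases of $U'U^\top$ gives
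\[
|\E_X[\phi_U\phi_{U'}]|\le\|U'U^\top\|_{\rm op}^{D+1}.
\]
Each entry of $U'U^\top$ is distributed as one coordinate of a uniform unit vector in $\R^p$. So the right side has second moment $O(p^{-(D+1)})$. The operator $\E_U[\phi_U\otimes\phi_U]$ therefore has Hilbert--Schmidt norm $O(p^{-(D+1)/2})$, which also bounds its operator norm. By Markov's inequality, every fixed function $\chi$ with $|\chi|\le1$ satisfies
\begin{equation}\label{eq:onequery}
\Prob_U\big(|\E_X[\chi\phi_U]|>p^{-k}\big)=O(p^{-k-1/2}).
\end{equation}

Consider the null law, under which $Y$ is uniform on $\{\pm w\}$ and independent of $X$. The true and null expectations of a query $q$ differ by $\E_X[\chi\phi_U]$, where $\chi(x)=(q(x,w)-q(x,-w))/2$. Let the oracle return the null expectation whenever the tolerance permits.

The run that receives only null answers is independent of $U$. Call its output $\zeta$. Apply \eqref{eq:onequery} to its $p^k$ queries and to $\chi=w^\top\zeta$. With probability $1-o(1)$, the real run coincides with this run and has cost at least $-p^{-k}$. On the other hand, the predictor $x\mapsto g(Ux)$ has risk $\E[\phi\cdot w^\top\pi]$. The learner's guarantee, along the given sequence of $p$, proves \eqref{eq:corr}.

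\emph{Step 2: $\pi$ is stable under noise.}
Let $J=[0,1-D^{-2}]$. By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $D$ satisfies
\[
|P(1)|\le\cosh\big(2D/\sqrt{D^2-1}\big)\max_J|P|\le4\max_J|P|.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $J$, of total variation at most $4$, with $\int\tau^j\,d\omega(\tau)=1$ for $0\le j\le D$. The operator $Q=\int T_\tau\,d\omega(\tau)$ is self-adjoint, fixes polynomials of degree at most $D$, and has norm at most $4$ on $L^\infty$. So we may use
\[
\phi=-\tfrac15(I-Q)\,\mathrm{sign}\big((I-Q)w^\top\pi\big)
\]
in \eqref{eq:corr}. This gives $\E|w^\top(I-Q)\pi|\le5\varepsilon$. Averaging over a uniform unit vector $w$ yields $\|(I-Q)\pi\|_1\lesssim\sqrt d\,\varepsilon$.

For $\tau\in J$, the operator $(I-T_\rho)T_\tau$ has norm on $L^2$ equal to
\[
\sup_j(1-\rho^j)\tau^j\le(1-\rho)\sup_jj\tau^j\le(1-\rho)D^2 .
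\]
Take $1-\rho=\varepsilon/D^2$. Since $T_\rho$ is a contraction for $\|\cdot\|_1$,
\[
\|\pi-T_\rho\pi\|_1\le2\|(I-Q)\pi\|_1+\|(I-T_\rho)Q\pi\|_1\lesssim\sqrt d\,\varepsilon .
\]

\emph{Step 3: NCR competes with $\pi$.}
Let $p\ge r$ and $f(x)=g(Ux)$. Use the Gaussian channel with this $\rho$, and let $\zeta=\pi(UX')$. Then
\[
\E[Y^\top\zeta]=\E[Y^\top(T_\rho\pi)(UX)]\le\Risk(f)+C\sqrt d\,\varepsilon .
\]
Apply Lemma~\ref{lem:hermite} with degree $k'=\lceil D^2\varepsilon^{-1}\log(1/\varepsilon)\rceil$ and $\lceil(p+1)^{k'}/\varepsilon^2\rceil$ samples. The mean squared error is at most $2\varepsilon^2$, and Lemma~\ref{lem:basic}b completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
(i) Use the Gaussian channel with $1-\rho=h\varepsilon/2$. Fix $\Z$ and $f(x)=Wx+b$, and let $\zeta=\pihat(f(X'))$. The vectors $X$ and $X'$ have the same law, and $\E[X\mid X']=\rho X'$. Therefore
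\begin{equation}\label{eq:stationary}
\E[f(X)^\top\zeta-V(f(X))]=\E[(f(X)-f(X'))^\top\zeta]=-(1-\rho)\,\E[(WX')^\top\zeta]\le1-\rho,
\end{equation}
because $\E\|WX'\|\le\|W\|_F\le1$. Take $k=O(k_*)$ large enough that $\rho^{2k}\le\varepsilon^2/32$, and $n\ge32(p+1)^k/\varepsilon^2$. Lemma~\ref{lem:hermite} gives $\E\|\hat m-m\|\le\varepsilon/4$. Lemma~\ref{lem:basic} then gives $\Blind(n)\le\varepsilon$.

(ii) Let $M$ be a large universal constant, and choose $\varepsilon_0$ small in terms of $M$. Put $\eta=8Mh\varepsilon\le1/2$. Let $k$ be the largest even integer not exceeding $\log(1/(M\varepsilon))/(2\eta)$. Then $k=\Theta(k_*)$ and $k\ge4$. The condition on $p$ gives $p\ge64k^2$ and $p\ge4/\eta$.

Let $\mathcal A$ be a $(1/p)$-net of the unit sphere, of size at most $(3p)^p$. Let $a(x)$ be a net point nearest to $x/\|x\|$. We apply Lemma~\ref{lem:hide} with
\[
G_a=G'_a=a^{\otimes k},\qquad z_a=a,\qquad c_a=0,\qquad g(x)=-x/\sqrt p,\qquad R=2\sqrt p .
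\]
The conditions on $g$ and $d$ in that lemma follow from our hypotheses.

To check the spread, let $\tilde X$ be an independent copy of $X$. The inner product of two independent uniform unit vectors has $L^{2k}$ norm at most $\sqrt{2k/p}$. Bounding the operator norm by the Frobenius norm, we get
\[
\big\|\E[G_{a(X)}G_{a(X)}^\top]\big\|_{\rm op}\le\Big(\E\big(a(X)^\top a(\tilde X)\big)^{2k}\Big)^{1/2}\le\Big(\sqrt{2k/p}+2/p\Big)^k\le p^{-k/4}.
\]
So we may take $N=p^{k/4}$.

It remains to bound $v$. Both terms in \eqref{eq:value} are nonnegative, since $k$ is even. Suppose $\|x\|\ge\sqrt p/2$, an event of probability at least $1/2$. If $a(x)^\top a\ge1-\eta$, the first term is at least $2e^{-2\eta k}\ge2M\varepsilon$. Otherwise,
\[
\gap_a(x)\ge\frac{x^\top(a(x)-a)}{\sqrt p}\ge\frac{\eta-2/p}{2}\ge\frac\eta4=2Mh\varepsilon .
\]
Hence $v\ge M\varepsilon$. For large $M$, Lemma~\ref{lem:hide} gives $\Aware(n,d)>\varepsilon$ whenever $n\le\varepsilon^2p^{k/4}$. Finally, $\varepsilon^2\ge p^{-1/2}$ and $k\ge4$ imply $\varepsilon^2p^{k/4}\ge p^{k/8}$.
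\end{proof}

\subsection{Proof of Theorem~\ref{thm:more}}
\begin{proof}
Pass each training context through the channel. Regress each coordinate of $Y$ by least squares on a linear space $\mathcal H$ of functions of $X'$, and truncate the fit to $[-1,1]$. Summing the bound of \cite[Theorem 11.3]{GKKW} over the coordinates gives
\[
\E\|\hat m-m\|^2\lesssim\frac{d\,\dim(\mathcal H)(1+\log n)}{n}+\inf_{P\in\mathcal H^d}\E\|P-m\|^2 .
\]
By Lemma~\ref{lem:basic}, two tasks remain in each case. We must find $\zeta$ with $\E[f(X)^\top\zeta-V(f(X))]\le h\varepsilon/2$, and $\mathcal H$ for which the infimum is at most $c\varepsilon^2$.

(i) Keep each coordinate independently with probability $\rho=1-h\varepsilon/2$, and erase it otherwise. Let $X''$ fill the erased coordinates with fresh draws from their marginals, and let $\zeta=\pihat(f(X''))$. The vector $X''$ is used only in the analysis. It has the same law as $X$, and $\E[X\mid X'']=\rho X''+(1-\rho)\E X$. As in \eqref{eq:stationary}, the expected suboptimality is at most $(1-\rho)\,\E\|W(X''-\E X)\|\le1-\rho$.

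Let $f^*=\sum_Sf_S$ be the Efron--Stein decomposition. Then $m(X')=\sum_Sf_S(X)\,\mathbf 1\{S\text{ is kept}\}$, and these terms are orthogonal. Let $\mathcal H$ be spanned by the indicators that at most $k$ specified coordinates are kept and take specified values. It has dimension at most $(pq+1)^k$ and contains every coordinate of the terms with $|S|\le k$. The other terms have total squared norm at most $\rho^k$. So $k=O(\log(1/\varepsilon)/(h\varepsilon))$ suffices.

(ii) Let $X'=X+\sigma\xi$, with $\xi\sim\mathcal N(0,I_p)$ and $\sigma=h\varepsilon/4$. The decision $\zeta=\pihat(f(X'))$ has expected suboptimality at most $2\sigma\,\E\|W\xi\|\le h\varepsilon/2$.

Given $X'$, the law of $X$ is $\sigma^{-2}$-strongly log-concave. By the Brascamp--Lieb inequality, its covariance is at most $\sigma^2I$. Differentiating under the integral gives $\nabla m_j(X')=\sigma^{-2}\,\mathrm{Cov}(X,f^*_j(X)\mid X')$. Hence
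\[
\sum_j\|\nabla m_j(X')\|^2\le\sigma^{-2}\sum_j\mathrm{Var}(f^*_j(X)\mid X')\le\sigma^{-2}.
\]
By \cite[Theorem 1.1]{Jackson}, under a $1$-strongly log-concave law, every $F$ in the Sobolev space $H^1$ is within squared $L^2$ distance $\E\|\nabla F\|^2/(k+1)$ of a polynomial of degree at most $k$. The law of $X'$ is $(1+\sigma^2)^{-1}$-strongly log-concave. Let $\mathcal H$ be the polynomials of degree at most $k$. After rescaling, the infimum is at most $2/((k+1)\sigma^2)$. So $k=O(1/(h^2\varepsilon^4))$ suffices.
\end{proof}

\end{document}
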